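# Open-Loop Effects from Closed-Loop Optogenetics: An Impossibility Threshold and a Szegő Formula for the Identified Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** In closed-loop optogenetics, the laser may fire only when an animal meets a trigger condition, and firing can change when that condition is next met. Sequential excursion effects describe stimulation *opportunities*, whereas questions about dose and synergy concern delivered pulses. We determine what such experiments reveal about fixed pulse sequences. We 1) prove that, for a binary outcome and availability at most one half, every observed distribution is reproduced by animals that respond only to their last pulse, and that one half is the exact threshold, 2) derive the sharp identified set for all static sequence effects when each animal's effects drift over time, with arbitrary dependence on its triggers, 3) evaluate the width of this set in long sessions by a Szegő-type formula, and 4) give an estimator that reaches this accuracy in a single animal, under a weak-dependence condition. If effects occupy a fraction $\beta$ of the frequency range and a pulse is eligible with conditional probability $q$, the maximal half-width is $(1-q)^{1/(2\beta)}$ times the assumed effect size. The same exponent holds to first order for overlapping multi-pulse windows with sparse triggers. Without feedback, the width would vanish above the Nyquist rate.

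*Keywords:* excursion effects, optogenetics, positivity violations, partial identification, micro-randomized trials, Szegő's theorem

## 1 Introduction

Optogenetics lets an investigator switch a neural circuit on while an animal behaves. In a closed-loop experiment, a behavior such as approaching a lever makes the animal *available*, and a coin flip then decides whether a pulse is delivered. A typical study follows a few dozen animals for thousands of timepoints. Investigators want to know whether pulses accumulate, whether one primes the next, and how quickly their effects fade.

These questions compare fixed pulse sequences, which the protocol often forbids. Loewinger, Levis and Pereira (2024) therefore proposed *sequential excursion effects*, which compare rules of the form "stimulate if available" over a window of $\Gamma$ timepoints. Such effects are identified. However, they mix the response to a pulse with the influence of that pulse on later availability. In those authors' simulation, for example, the mean outcome is additive in the delivered pulses, yet the opportunities interact.

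Their paper leaves open whether an availability-conditional estimand exists for $\Gamma>1$. It also calls for theory suited to long sessions with few animals. Both questions are part of a more basic one: how much does a closed-loop experiment say about what a fixed sequence of pulses would do?

To answer it, we (1) find the exact availability threshold below which accumulation cannot be detected without further assumptions, (2) obtain sharp bounds on every static contrast when individual effects drift over time, (3) compute their limiting width, and (4) construct an estimator that applies to one animal.

The third result is the main one. Suppose a spectrum $S$ describes the permitted drift, and a pulse is eligible with probability $q$ given the past. Relative to the assumed effect size, the squared maximal half-width of the identified interval converges to
$$
\frac{S(0)\,\eta}{S(0)+\eta},\qquad\text{where}\qquad \frac1{2\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{S(\omega)}{\eta}\Big)d\omega=\log\frac1{1-q}.
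$$
This limit is never zero. For band-limited drift, it is exponentially small in the number of eligible timepoints per drift time scale.

Section 2 gives notation and related work. Section 3 introduces the estimands and the impossibility result, and Section 4 treats identification and estimation. Sections 5–7 contain numerical values, design proposals and discussion. Proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation, Designs and Terminology

**Notation.** At timepoint $t\le T$ we observe $O_t=(X_t,A_t,Y_t)$, consisting of covariates, a pulse indicator and an outcome. The covariates include the availability indicator $I_t$. Overbars denote histories, and $H_t=(\bar O_{t-1},X_t)$. The known treatment probabilities are $\pi_t(a;H_t)$, and $\mathbb P_n$ averages over $n$ independent, identically distributed animals.

Let $U$ collect an animal's potential variables $X_t(\bar a_{t-1})$ and $Y_t(\bar a_t)$, together with any latent traits. A *population* is a distribution of $U$. Potential outcomes are square integrable, and the components of $U$ may be arbitrarily dependent.

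**Designs.** A sequence is *deliverable* for an animal if each of its pulses falls at a timepoint where the animal would be available, given the preceding pulses. The *identified set* of a parameter consists of its values in all populations that satisfy the assumptions and produce the observed distribution.

### 2.2 Background and Relevant Literature

History-restricted marginal structural models (HR-MSMs; Neugebauer et al., 2007) describe interventions on a recent window. Boruvka et al. (2018) condition single-timepoint excursion effects on availability, and Jiang et al. (2024) study related effects among eligible units. Loewinger et al. (2024) and McClean et al. (2025) handle longitudinal positivity violations by changing the intervention. McClean and Díaz (2025) instead propose cross-world weights that preserve the null hypothesis that two sequences have equal effects.

Sojitra and Syrgkanis (2024) show that a two-period complier effect is not identified, and Goff (2024) characterizes the identified complier effects in discrete instrumental variable models. Theorem 3.1 below is a different kind of impossibility, because it excludes every testable implication, including inequalities. Its mechanism resembles the detection loophole in Bell experiments (Pearle, 1970).

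Our drift model is a random-coefficient model with feedback. Chamberlain (2022) showed that averages in such models need not be identified, and Lee (2026) derived bounds for short panels. Bonhomme (2025) surveys this work. Here the number of coefficients grows with the session, and we obtain the exact limiting width. Armstrong and Kolesár (2021) and Khan et al. (2024) use smoothness to address limited overlap, with weights that may depend on all the covariates. Feedback forces our weights to depend only on the past, as in Deshpande et al. (2018).

Two of our tools come from engineering. The recursion in Section 4 is of the type used for control over lossy links (Schenato et al., 2007). The use of Szegő's theorem to limit noise shaping goes back to Gerzon and Craven (1989), and Boufounos et al. (2008) use causal filters to compensate for random erasures. Our contribution is to show that such a filtering problem gives the causal identified set exactly, and to evaluate it over all nonlinear, history-dependent weights.

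## 3 Proposed Estimands

### 3.1 Blip Effects for Static Treatment Regimes

Window $j\in\{1,\dots,N\}$, with $N=T-\Gamma+1$, covers timepoints $j,\dots,j+\Gamma-1$. For $u\in\{0,1\}^\Gamma$, write $Y^j(u)=Y_{j+\Gamma-1}(\bar A_{j-1},u)$. A static HR-MSM describes the means $\mathbb E Y^j(u)$.

For $v\ne0$, let $\ell$ be the position of its last pulse, and let $v^-$ be $v$ with that pulse deleted. Following Robins (1994), define the *blip*
$$b_j(v)=Y^j(v)-Y^j(v^-).$$
Write $v\preceq u$ if $v\neq0$ is obtained from $u$ by deleting zero or more final pulses. Then
$$Y^j(u)=Y^j(0)+\sum_{v\preceq u}b_j(v).\tag{1}$$
The mean $\mathbb EY^j(0)$ is identified, so it suffices to study mean blips.

Fix $v$ and suppress it from the notation. Put $s=j+\ell-1$, and define
$$\mathcal G_j=\sigma(\bar O_{j-1}),\qquad \mathcal F_j=\sigma(H_s),\qquad J_j=I_s\,\mathbf 1\{(A_j,\dots,A_{s-1})=(v_1,\dots,v_{\ell-1})\}.$$
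We take $\mathcal F_j$ to be trivial for $j\le0$. Window $j$ is *eligible* when $J_j=1$. Randomization implies that the observable contrast
$$D_j=J_j\,\frac{2A_s-1}{\pi_s(A_s;H_s)}\prod_{t=s+1}^{j+\Gamma-1}\frac{\mathbf 1(A_t=0)}{\pi_t(0;H_t)}\;Y_{j+\Gamma-1}$$
satisfies
$$\mathbb E(D_j\mid U,\mathcal F_j)=J_jb_j.\tag{2}$$

Thus $\mathbb E(b_j\mid J_j=1)$ is an identified availability-conditional effect for every $\Gamma$. But its population changes with $v$. Comparing $v=(1,1)$ with $v=(0,1)$ compares different animals at different moments. The next result shows that this defect cannot in general be repaired. It uses only the design conditions, Assumptions 4.1–4.2 below.

**Theorem 3.1.** *Fix $t$, and suppose that $Y_t$ takes values in $\{1,\dots,M\}$.*

*(a) Suppose $\mathbb P(I_s=1\mid\bar O_{s-1})\le1/M$ for all $s\le t$. Then the entire observed distribution is also produced by a population in which*
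$$Y_t(\bar a_t)=V_{\max\{s\le t:\,a_s=1\}}\qquad\text{for every }\bar a_t\ne0,$$
*where $V_1,\dots,V_t$ are independent and uniform on $\{1,\dots,M\}$.*

*(b) Let $M=2$, $t\ge2$ and $\rho\in(1/2,1)$. Some observed distribution with availability probability $\rho$ is produced by no population in which $Y_t(\bar a_t)$ depends on $\bar a_t$ only through the time of the last pulse.*

In the population of part (a), earlier pulses have no effect on $Y_t$ once a later pulse is given. Every positive dose also has the same mean outcome. This explanation fits the data however steep the opportunity dose-response curve is.

Consequently, take two sequences with the same last pulse, and any identified estimand that vanishes when they give the same outcome in every animal. That estimand is zero at every distribution covered by (a). This applies to availability-conditional and cross-world weighted contrasts alike. In these designs, they cannot be both identified and informative without further assumptions.

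### 3.2 Drifting Effects

The construction behind Theorem 3.1 draws a fresh response at every timepoint. We therefore restrict how quickly the component of an effect that is related to eligibility can change. Write
$$b_j=f_j+\varepsilon_j,\qquad f=\Phi\xi.$$
Here $\Phi$ is a known $N\times d$ matrix with nonzero rows $\phi_j^\top$, and $\xi$ is an animal-specific random vector. Any $d$ is allowed. The curve $f$ may depend arbitrarily on the triggers, and may reflect learning from earlier stimulation. Put $K=\Phi\Phi^\top$.

For fixed weights $w$, our target is
$$\psi=\sum_{j=1}^Nw_j\,\mathbb Eb_j.$$

A nonparametric drift class is specified by a *spectrum*. This is a bounded, even, measurable function $S\ge0$ on $[-\pi,\pi]$ that is continuous and positive at zero. From now on, $\int$ denotes the average over $[-\pi,\pi]$. We set
$$K_{jk}=\int e^{i(j-k)\omega}S(\omega),\qquad\Phi=K^{1/2}.\tag{3}$$
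Then $\|\xi\|^2=f^\top K^{-1}f$ is the least value of $\int|\hat f|^2/S$ over extensions of $f$ to the integers, where $\hat f(\omega)=\sum_jf_je^{ij\omega}$. There are three basic examples.

- *Unrestricted drift:* $S\equiv1$, which measures only $\sum f_j^2$.
- *Bounded increments:* $S=(1+L^2|1-e^{i\omega}|^2)^{-1}$, which measures $\sum f_j^2+L^2\sum(f_{j+1}-f_j)^2$.
- *Band-limited drift:* $S=\mathbf 1(|\omega|\le\pi\beta)$, with time scale $1/\beta$.

## 4 Identification and Estimation

We make the following assumptions.

**Assumption 4.1.** *Consistency and sequential randomization: the observed variables are the potential variables at the realized treatments, and $\mathbb P(A_t=a\mid U,H_t)=\pi_t(a;H_t)$.*

**Assumption 4.2.** *Closed-loop design: for some $\kappa>0$, we have $\pi_t(1;H_t)=0$ when $I_t=0$, $\pi_t(1;H_t)\in[\kappa,1-\kappa]$ when $I_t=1$, and $\mathbb P(I_t=0\mid\bar O_{t-1})\ge\kappa$.*

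**Assumption 4.3.** *Drift: there is a $\xi$ with $\mathbb E\|\xi\|^2\le NB^2$ such that, for every $j$, (i) $J_j\mathbb E(\varepsilon_j\mid\mathcal F_j)=0$ and (ii) $\mathbb E(\varepsilon_j\mid\mathcal G_j)=0$.*

The last part of Assumption 4.2 says that positivity really fails. In Assumption 4.3, $B$ is a sensitivity parameter. Baseline outcomes are unrestricted.

Condition (ii) may be unsuitable when the trigger behavior itself changes the effect of a pulse. Under (i) alone, $f_j$ can be read as the effect of an *on-trigger* pulse for that animal at that time. The bounds below then apply unchanged to $\sum_jw_j\mathbb Ef_j$. This is an availability-conditional effect standardized to the same animals and times for every $v$.

Call $W=(W_1,\dots,W_N)$ *admissible* if each $W_j$ is square integrable, $\mathcal F_j$-measurable, and zero when $J_j=0$. Define
$$r_W^2=N\,\mathbb E\{(w-W)^\top K(w-W)\},\qquad r=\inf_Wr_W.$$
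For $\lambda\ge0$, consider the backward recursion
$$Q_N=\mathrm{Id},\qquad Q_{j-1}=\mathbb E\Big(Q_j-J_j\frac{Q_j\phi_j\phi_j^\top Q_j}{\lambda+\phi_j^\top Q_j\phi_j}\,\Big|\,\mathcal F_{j-1}\Big),\tag{4}$$
followed by the forward recursion
$$x_0=\Phi^\top w,\qquad W_j=J_j\frac{\phi_j^\top Q_jx_{j-1}}{\lambda+\phi_j^\top Q_j\phi_j},\qquad x_j=x_{j-1}-W_j\phi_j.\tag{5}$$
Finally, let $NB_*^2$ be the least value of $\mathbb E\|\xi\|^2$ among $\mathcal F_N$-measurable solutions of
$$J_j\mathbb E(\phi_j^\top\xi\mid\mathcal F_j)=\mathbb E(D_j\mid\mathcal F_j),\qquad j\le N.\tag{6}$$
The number $B_*$ is identified, and values $B<B_*$ are refuted by the data. It is zero when every right-hand side of (6) is zero.

**Proposition 4.4.** *Suppose Assumptions 4.1–4.3 hold, with no restriction on the range of the potential outcomes. Take $\lambda=0$ in (4)–(5).*

*(a) The identified set for $(\mathbb Eb_j)_{j\le N}$ is a translate of the ellipsoid*
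$$\big\{\Phi Q_0^{1/2}y:\ \|y\|^2\le N(B^2-B_*^2)\big\}.$$
*The identified interval for $\psi$ is*
$$\mathbb E\sum_jW_jD_j\ \pm\ r\sqrt{B^2-B_*^2},\qquad\text{and}\qquad r^2=Nx_0^\top Q_0x_0.$$

*(b) If Assumption 4.3 is imposed for each $v\neq0$, with its own $\Phi$ and $B$, the joint identified set is the product of these ellipsoids.*

*(c) If the probabilities $q_j=\mathbb P(J_j=1\mid\mathcal F_{j-1})$ are nonrandom, then $\det Q_0=\prod_j(1-q_j)$.*

By (1), part (b) gives sharp bounds on every linear function of the static means. This includes dose-response contrasts, interactions, and projection coefficients of linear HR-MSMs without effect modifiers.

Part (c) is a conservation law. Each window multiplies the volume of $Q_0^{1/2}\{y:\|y\|\le1\}$ by $\sqrt{1-q_j}$, whatever $\Phi$ is. The drift model determines only the directions in which this contraction occurs.

Our main result finds how much of the contraction benefits the session average. For $\gamma>0$, let $\eta(\gamma)$ be the unique positive solution of $\int\log(1+S/\eta)=\gamma$, and put
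$$R(\gamma)=\frac{S(0)\eta(\gamma)}{S(0)+\eta(\gamma)}.$$
The function $R$ is positive, continuous and decreasing.

**Theorem 4.5.** *Let $K$ be given by (3), and let $w_j=1/N$. Suppose that, for some $m\ge1$, some $0<q\le\rho<1$ and every $j$,*
$$\mathbb P(J_j=1\mid\mathcal F_{j-m})=q,\qquad\mathbb P(J_j=1\mid\mathcal F_{j-1})\le\rho.$$

*(a) If $m=1$, then*
$$\lim_{N\to\infty}r^2=R\Big(\log\frac1{1-q}\Big).$$

*(b) If $m\ge2$, there is a constant $C$, depending only on $m$, such that for $\rho<C^{-2}$,*
$$R\{q(1+C\sqrt\rho)\}\le\liminf_{N\to\infty}r^2\le\limsup_{N\to\infty}r^2\le R\{q(1-C\sqrt\rho)\}.$$

The theorem covers every pulse sequence in overlapping windows. Suppose triggers occur with conditional probability $\rho$ and are treated with probability $p$. If $v$ has $k$ pulses, the hypothesis holds with
$$m=\ell,\qquad q=\rho\,(p\rho)^{k-1}(1-p\rho)^{\ell-k}.\tag{7}$$
For band-limited drift, $R(\gamma)=e^{-\gamma/\beta}$. Part (a) then gives $r\to(1-q)^{1/(2\beta)}$. Part (b) gives the exponent $q/(2\beta)$, with relative error $O(\sqrt\rho)$.

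Sampling theory suggests that a band-limited curve should be recovered exactly once $q>\beta$. The next result shows that feedback is what prevents this. It also shows that the lower bound persists in a stronger latent-variable model.

Take $\Gamma=1$, $X_t=I_t$, $\pi_t(1;H_t)=pI_t$ and $w_t=1/N$. Suppose $\mathbb P(I_t=1\mid\bar O_{t-1})=\rho$, and let the drift be band-limited with $\beta<\rho$. Consider populations with a baseline type $\Theta$ for which $f_t=\mathbb E(b_t\mid\Theta,H_t)$ satisfies $\mathbb Ef^\top K^{-1}f\le NB^2$. These populations satisfy Assumption 4.3. Call a type *feedback-free* if it determines both the trigger sequence and the curve $f$.

**Proposition 4.6.** *In this setting, with $B>0$:*

*(a) If two populations have only feedback-free types and the same observed distribution, their values of $\psi$ differ by $o(1)B$, uniformly as $N\to\infty$.*

*(b) For every $N$ and $\delta\in(0,1/2)$, there are two populations with the same observed distribution, each with a fraction at least $1-\delta$ of feedback-free animals, such that $\psi\ge(1-2\delta)Br$ in one and $\psi\le-(1-2\delta)Br$ in the other.*

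We turn to estimation. For bounded admissible weights, let
$$\hat\psi=\mathbb P_n\sum_jW_jD_j.$$
With very few animals, a natural target is their own average effect, $\psi_n=\mathbb P_n\sum_jw_jb_j$, in the spirit of Bojinov and Shephard (2019).

**Theorem 4.7.** *Suppose Assumptions 4.1–4.3 hold.*

*(a) We have $|\mathbb E\hat\psi-\psi|\le Br_W$. Hence the usual Wald interval, widened by $Br_W$ on each side, is asymptotically valid as $n\to\infty$.*

*(b) Suppose also that $\mathbb E(\varepsilon_j\mid\mathcal F_j,\varepsilon_1,\dots,\varepsilon_{j-\Gamma})=0$, and that $\varepsilon_j$ and $D_j-J_jb_j$ have second moments at most $\sigma^2$ given $\mathcal F_j$. Then, for every $n\ge1$,*
$$\mathbb E|\hat\psi-\psi_n|\le Br_W+\sigma\sqrt{\Gamma/n}\,\big\{(\mathbb E\|W\|^2)^{1/2}+(\mathbb E\|w-W\|^2)^{1/2}\big\}.$$

*(c) Take (3) and $w_j=1/N$, and suppose only that $\mathbb P(J_j=1\mid\mathcal F_{j-1})\ge q>0$. Compute (4) with $J_j$ replaced by $q$, and then use (5). If $\lambda\to0$ and $N\lambda\to\infty$, then*
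$$\limsup_{N\to\infty}r_W^2\le R\Big(\log\frac1{1-q}\Big),\qquad\mathbb E\|W\|^2\to0.$$
*Under the conditions of Theorem 4.5(b), the weights (11) in the Appendix have the same properties, with bound $R\{q(1-C\sqrt\rho)\}$.*

Under (b) and (c), one long session estimates an animal's own static effect with limiting mean absolute error at most $B\sqrt R$. The first weights in (c) require only a lower bound on the eligibility probability. No model of the triggers is fitted.

## 5 Numerical Illustration

The following values are evaluations of Theorem 4.5(a), not simulations. Unrestricted drift gives $r\to\sqrt{1-q}$. For bounded increments, the identity $\int\log(c+|1-e^{i\omega}|^2)=2\operatorname{arsinh}(\sqrt c/2)$ gives
$$r\to\frac{2\sqrt{1-q}}{2-q+q\sqrt{1+4L^2}}.$$
For comparison, inverse-eligibility weights $W_j=J_j/(qN)$ have $r_W^2=(q^{-1}-1)\int S$.

| $q$ | Drift | Inverse-eligibility $r_W$ | Limit of $r$ |
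|---|---|---|---|
| 0.03 | Unrestricted | 5.69 | 0.985 |
| 0.03 | Increments, $L=300$ | 0.232 | 0.099 |
| 0.03 | Band-limited, $1/\beta=300$ | 0.328 | 0.010 |
| 0.5 | Increments, $L=20$ | 0.158 | 0.066 |
| 0.5 | Band-limited, $1/\beta=20$ | 0.224 | 0.001 |

In the third row, stimulation is forbidden 97% of the time. The average static effect is nevertheless determined to about one percent of $B$.

## 6 Proposals for the Optogenetics Community

With a binary outcome and availability at most one half, an opportunity dose-response curve should not be read, by itself, as evidence that pulses accumulate within an animal. Such a claim needs an additional assumption. We suggest reporting the bounds of Proposition 4.4 over a range of drift classes, including spectra with a constant component that allows some rapid variation.

At the design stage, the relevant quantity is the number of eligible windows per drift time scale. More animals and longer sessions reduce sampling error, but they do not remove the limit in Theorem 4.5. A broader trigger can reduce that limit exponentially.

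For sparse triggers, (7) also shows that raising the stimulation probability from $1/2$ to $p$ multiplies the exponent for a $k$-pulse blip by about $(2p)^{k-1}$. This gain should be weighed against the variance of $D_j$, and against the dependence of excursion effects on the earlier protocol.

## 7 Discussion

We have given an exact account of what closed-loop data reveal about static sequences in two settings. Without restrictions on effects, a binary outcome at availability at most one half cannot show that any pulse before the last one matters. Under a drift restriction, every static contrast has sharp bounds, and a Szegő integral governs their width.

The drift restriction is a sensitivity assumption, which the data can refute but cannot verify. If the potential outcomes have a known bounded range, our bounds remain valid but might be narrowed. For strongly dependent triggers, Proposition 4.4 is still exact, although we have no closed-form limit. Nothing in the arguments is specific to lasers, so they also apply to micro-randomized trials with availability constraints.

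## Appendix: Proofs of Identification and Estimation Results

We use one standard fact. Any observed distribution that follows the design is produced by some population. To construct one, generate each covariate and outcome from its conditional distribution using a fresh uniform variable, and define values after undeliverable sequences arbitrarily. The observed distribution depends only on the design and on the law of the potential trajectory for each fixed $\bar a_T$.

### A.1 Proof of Theorem 3.1

(a) In the representation just described, generate availability at $s\le t$ as
$$I_s=C_s\,\mathbf 1\{\zeta_s\le M\,\mathbb P(I_s=1\mid\bar O_{s-1})\}.$$
Here the *gates* $C_s$ are independent Bernoulli$(1/M)$ variables, and $\zeta$ collects all the uniform variables. Given $\zeta$, the outcome $Y_t$ is a function $y(\bar a_t,\bar c_t)$ of the treatments and gates. We construct new gates that depend on earlier treatments but have the same law along each fixed treatment sequence.

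Draw $V_1,\dots,V_t$ independently of $\zeta$. Define functions $g_s(\bar a_{s-1},\bar c_{s-1})$ for $s=t,t-1,\dots,1$, as follows. Extend the arguments by setting $a_s=c_s=1$. For $k=s+1,\dots,t$ in turn, set $a_k=0$ and $c_k=g_k(\bar a_{k-1},\bar c_{k-1})$. Then put
$$g_s(\bar a_{s-1},\bar c_{s-1})=\mathbf 1\{V_s=y(\bar a_t,\bar c_t)\}.$$

The value of $y$ in this display is a function of $(\zeta,V_{s+1},\dots,V_t)$. Given these variables, each value of $g_s$ is therefore Bernoulli$(1/M)$, while all $g_k$ with $k>s$ are fixed. Fix $\bar a_t$ and $\bar c_t$, and integrate out $V_1,\dots,V_t$ in that order. This gives
$$\mathbb P\{g_s(\bar a_{s-1},\bar c_{s-1})=c_s\text{ for all }s\le t\mid\zeta\}=\prod_{s\le t}M^{-c_s}(1-M^{-1})^{1-c_s}.$$

Define the new gates recursively by $C_s(\bar a_{s-1})=g_s\{\bar a_{s-1},\bar C_{s-1}(\bar a_{s-2})\}$. Along every treatment sequence they have the required joint law with $\zeta$. The observed distribution is thus unchanged.

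If $\bar a_t$ is deliverable and its last pulse is at $s$, then $C_s=1$. By the definition of $g_s$, this means $Y_t(\bar a_t)=V_s$. Use the same formula for undeliverable sequences, which changes no observation.

(b) Relabel the outcome values as 0 and 1. Take independent Bernoulli$(\rho)$ triggers, and let $Y_t=A_1$. Given $I_1=1$, each of the events
$$\{I_2(a)=1,\ Y_t(a,1,0,\dots,0)=a\},\qquad a\in\{0,1\},$$
has probability $\rho$. If only the last pulse matters, these events are disjoint. That would require $2\rho\le1$. ∎

### A.2 Proof of Proposition 4.4

*Step 1: optimal weights.* The matrix inside the expectation in (4) lies between $(1-J_j)Q_j$ and $Q_j$. Assumption 4.2 gives $\mathbb P(J_j=0\mid\mathcal F_{j-1})\ge\kappa$. By induction, $\kappa^{N-j}\mathrm{Id}\preceq Q_j\preceq\mathrm{Id}$. The weights (5) are therefore well defined and bounded.

For any admissible $W$, put $x_j=x_0-\sum_{i\le j}W_i\phi_i$ and $d_j=\lambda+\phi_j^\top Q_j\phi_j$. Completing the square gives
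$$
x_j^\top Q_jx_j+\lambda W_j^2=x_{j-1}^\top\Big(Q_j-J_j\frac{Q_j\phi_j\phi_j^\top Q_j}{d_j}\Big)x_{j-1}+d_j\Big(W_j-J_j\frac{\phi_j^\top Q_jx_{j-1}}{d_j}\Big)^2.\tag{8}
$$
Take expectations and sum over $j$. For every starting vector $x_0$, the minimum of $\mathbb E\|x_N\|^2+\lambda\mathbb E\|W\|^2$ is $x_0^\top Q_0x_0$, and (5) attains it. When $x_0=\Phi^\top w$, we have $x_N=\Phi^\top(w-W)$. This proves the formula for $r$.

*Step 2: necessary bounds.* Set $\lambda=0$, and work in $L^2(\mathcal F_N;\mathbb R^d)$. Let $\mathcal V$ be the closure of $\{\sum_jW_j\phi_j:W\text{ admissible}\}$, and let $\Pi$ be the projection onto $\mathcal V^\perp$. Step 1 shows that $\Pi x_0=x_N$. By polarization, it also shows that $\mathbb E(\Pi y)=Q_0y$ for every constant vector $y$.

By (2) and Assumption 4.3(i), $\xi$ satisfies (6). Replacing it by $\mathbb E(\xi\mid\mathcal F_N)$ preserves (6) and its mean, and cannot increase its norm.

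The solutions of (6) form the affine space $\xi_*+\mathcal V^\perp$, where $\xi_*\in\mathcal V$ and $\mathbb E\|\xi_*\|^2=NB_*^2$. Hence $\xi=\xi_*+\zeta$, with $\zeta\in\mathcal V^\perp$ and $\mathbb E\|\zeta\|^2\le N(B^2-B_*^2)$. For constant $y$,
$$|y^\top\mathbb E\zeta|=|\mathbb E\{(\Pi y)^\top\zeta\}|\le\{y^\top Q_0y\ \mathbb E\|\zeta\|^2\}^{1/2}.$$
So $\mathbb E\zeta$ lies in $\{Q_0^{1/2}y:\|y\|^2\le N(B^2-B_*^2)\}$. The choices $\zeta=\Pi Q_0^{-1/2}y$ attain every point of this ellipsoid.

Assumption 4.3(ii) gives $\mathbb Eb=\Phi\,\mathbb E\xi$. The center of the interval for $\psi$ is
$$x_0^\top\mathbb E\xi_*=\mathbb E\{(x_0-x_N)^\top\xi_*\}=\mathbb E\sum_jW_jD_j.$$

*Step 3: sharpness.* For each $v$, choose any $\mathcal F_N$-measurable solution $\xi(v)$ of (6) within its norm bound. Start from any population with the observed distribution. Let $Z_j(v)$ indicate that $v$ is undeliverable in window $j$ after $\bar A_{j-1}$.

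Let $s'$ be the timepoint of the first pulse of $v$, and put $\Omega=\prod_{t=j}^{s'-1}\mathbf 1(A_t=0)/\pi_t(0;H_t)$. By Assumptions 4.1–4.2,
$$\mathbb E\{Z_j(v)\mid\mathcal G_j\}\ge\mathbb E\{\Omega\,\mathbf 1(I_{s'}=0)\mid\mathcal G_j\}\ge\kappa.$$
We may therefore define the square-integrable variable
$$\tau_j(v)=\frac{\mathbb E\{\phi_j^\top\xi(v)-b_j(v)\mid\mathcal G_j\}}{\mathbb E\{Z_j(v)\mid\mathcal G_j\}}.$$

Replace $Y^j(u)$ by $Y^j(u)+\sum_{v\preceq u}\tau_j(v)Z_j(v)$. Both factors in each summand are functions of $(U,\bar A_{j-1})$. Evaluating them at each deliverable $\bar a_{j-1}$ thus defines valid potential outcomes.

Only outcomes under undeliverable sequences have changed, so the observed data are the same. The new blip is $b_j(v)+\tau_j(v)Z_j(v)$. It satisfies Assumption 4.3(i) by (6), because $J_jZ_j=0$. It satisfies (ii) by the choice of $\tau_j$. The construction works for all $v$ at once, which proves (a) and (b).

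*Step 4: volume.* With nonrandom $q_j$, every $Q_j$ is nonrandom. The matrix determinant lemma applied to (4) gives $\det Q_{j-1}=(1-q_j)\det Q_j$. ∎

### A.3 Proof of Theorem 4.5

Fix $\gamma>0$, and write $\eta=\eta(\gamma)$. Let $g_k$ be the Fourier coefficients of $\log(1+S/\eta)$. They are real, and $|g_k|\le g_0=\gamma$. The outer function
$$o(z)=\sum_{k\ge0}o_kz^k=\exp\Big(\frac\gamma2+\sum_{k\ge1}g_kz^k\Big)$$
satisfies $|o|^2=1+S/\eta$ almost everywhere on the unit circle. We have $o_0^2=e^\gamma$. If $\gamma\le1$, expanding the exponential gives $|o_k|\le C_0\gamma$ for $1\le k<m$. The constants $C_0,C_1,C_2$ depend only on $m$.

We use the Szegő–Kolmogorov formula for the $m$-step prediction error (Brockwell and Davis, 1991, §§5.7–5.8):
$$\inf_h\int(1+S/\eta)|h|^2=\sum_{k<m}o_k^2.\tag{9}$$
The infimum is over real polynomials $h(z)=1+\sum_{k\ge m}h_kz^k$. For a random variable, $\|\cdot\|_2$ denotes its $L^2$ norm.

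*Lower bound.* Let $W$ be admissible, and put $\mu=\mathbb EW$. Define the martingale increments
$$\Delta_s=\mathbb E(W\mid\mathcal F_s)-\mathbb E(W\mid\mathcal F_{s-1}).$$
Extend vectors by zero outside $\{1,\dots,N\}$. Since $W$ is adapted, $\Delta_s(j)=0$ for $j<s$.

Parseval's identity gives $\|\Delta_s\|^2+\eta^{-1}\Delta_s^\top K\Delta_s=\|o*\Delta_s\|^2$. Keep only coordinates $s,\dots,s+m-1$ of the convolution, and use $(a+b)^2\ge a^2+2ab$. This yields
$$\|o*\Delta_s\|^2\ge\sum_{j=s}^{s+m-1}\Big\{o_0^2\Delta_s(j)^2+2o_0\sum_{k=1}^{m-1}o_k\Delta_s(j)\Delta_s(j-k)\Big\}.$$
Put $\widetilde W_j=W_j-\mathbb E(W_j\mid\mathcal F_{j-m})$. Sum over $s$ and take expectations. Orthogonality of the increments gives
$$\mathbb E\|W\|^2-\|\mu\|^2+\frac1\eta\sum_s\mathbb E\Delta_s^\top K\Delta_s\ge\sum_j\Big\{e^\gamma\,\mathbb E\widetilde W_j^2+2o_0\sum_{k=1}^{m-1}o_k\,\mathbb E(\widetilde W_jW_{j-k})\Big\}.$$

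Since $W_j=J_jW_j$, the conditional Cauchy–Schwarz inequality gives $\mathbb E\widetilde W_j^2\ge(1-q)\mathbb EW_j^2$. For $k\ge1$, it also gives
$$|\mathbb E(\widetilde W_jW_{j-k})|\le\|\mathbb E(W_j\mid\mathcal F_{j-1})\|_2\|W_{j-k}\|_2\le\sqrt\rho\,\|W_j\|_2\|W_{j-k}\|_2.$$
The right-hand side of the summed inequality is therefore at least $\vartheta\,\mathbb E\|W\|^2$, where
$$\vartheta=e^\gamma(1-q)-2\sqrt\rho\,o_0\sum_{k=1}^{m-1}|o_k|.$$

If $m=1$, the choice $\gamma=-\log(1-q)$ gives $\vartheta=1$. If $m\ge2$, take $\gamma=q(1+C\sqrt\rho)$, with $C\ge2$ and $\rho<C^{-2}$. Then $\gamma\le2q\le1$, and
$$\vartheta\ge(1+\gamma)(1-q)-C_1\sqrt\rho\,\gamma\ge1+q\sqrt\rho\,(C-2-2C_1).$$
This is at least one for $C\ge2+2C_1$.

In either case, $\sum_s\mathbb E\Delta_s^\top K\Delta_s\ge\eta\|\mu\|^2$. Consequently,
$$\frac{r_W^2}{N}\ge\int\big(S|\hat w-\hat\mu|^2+\eta|\hat\mu|^2\big)\ge\int|\hat w|^2\frac{S\eta}{S+\eta}.\tag{10}$$
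This holds for every $N$ and every $w$. When $w_j=1/N$, the function $N|\hat w|^2$ is the Fejér kernel. Continuity of $S$ at zero then gives $\liminf r^2\ge R(\gamma)$.

*Upper bound.* Put $\chi=1+2(m-1)\sqrt\rho$ and $\theta=\chi(1-q)/q$. We choose $\gamma$ so that
$$\sum_{k<m}o_k^2-1<1/\theta.$$
For $m=1$, any $0<\gamma<-\log(1-q)$ works. For $m\ge2$, take $\gamma=q(1-C\sqrt\rho)$. The left side is then at most $\gamma(1+C_2\rho)$, and the right side is at least $q(1-2m\sqrt\rho)$. Thus $C>2m+C_2$ suffices.

By (9), there is a polynomial $h$ of the stated form, independent of $N$, such that
$$\theta\Big(\sum_{k\ge m}h_k^2+\frac{s_h}\eta\Big)\le1,\qquad s_h=\int S|h|^2>0.$$
Let $\alpha=S(0)/\{S(0)+\eta\}$. Set $\nu_j=0$ outside $\{1,\dots,N\}$, and define recursively
$$c_j=\frac\alpha N+\sum_{k\ge m}h_k\nu_{j-k},\qquad W_j=\frac{J_jc_j}q,\qquad\nu_j=W_j-c_j.\tag{11}$$

The variable $c_j$ is $\mathcal F_{j-m}$-measurable. Hence $W$ is bounded and admissible, $\mathbb E(\nu_j\mid\mathcal F_{j-m})=0$, and
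$$\mathbb E\nu_j^2=(1-q)\mathbb EW_j^2=\frac{1-q}q\,\mathbb Ec_j^2.$$
Moreover,
$$\|\mathbb E(\nu_j\mid\mathcal F_{j-1})\|_2^2=\|\mathbb E(W_j\mid\mathcal F_{j-1})\|_2^2-\|c_j\|_2^2\le(\rho-q)\|W_j\|_2^2\le\rho\|\nu_j\|_2^2.$$
Distinct $\nu_i$ and $\nu_j$ thus have absolute correlation at most $\sqrt\rho$, and they are uncorrelated when $|i-j|\ge m$. Put $e_j=\chi\,\mathbb E\nu_j^2$. For fixed vectors $y_j$ in any Hilbert space, it follows that
$$\mathbb E\Big\|\sum_j\nu_jy_j\Big\|^2\le\sum_je_j\|y_j\|^2.\tag{12}$$

Applying (12) to $c_j$ gives
$$e_j\le\theta\Big(\frac{\alpha^2}{N^2}+\sum_{k\ge m}h_k^2e_{j-k}\Big).$$
By induction and the choice of $h$, we have $e_j\le\alpha^2\eta/(N^2s_h)$ for every $j$. In particular, $\mathbb E\|W\|^2=O(1/N)$.

On $\{1,\dots,N\}$ we have $W=\alpha w+h*\nu$. By (12),
$$\mathbb E\int S|h\hat\nu|^2\le s_h\sum_je_j\le\alpha^2\eta/N.$$
The part of $h*\nu$ beyond $N$ has at most $\deg h$ coordinates, so its expected squared norm is $O(N^{-2})$. Since $S$ is bounded, deleting this part changes the last expectation by $o(1/N)$. As $\mathbb E\nu=0$, we obtain
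$$\limsup r_W^2\le(1-\alpha)^2S(0)+\alpha^2\eta=R(\gamma).$$
This proves the upper bound in (b). For (a), let $\gamma\uparrow-\log(1-q)$. ∎

### A.4 Proof of Proposition 4.6

(a) Write $I=(I_1,\dots,I_N)$. For feedback-free types, (2) gives $\mathbb E(D_t\mid I)=I_t\mathbb E(f_t\mid I)$. Let $g(I)$ be the difference between the two populations' values of $\mathbb E(f\mid I)$. Then $g$ vanishes at every trigger. Also, $\mathcal E=g^\top K^{-1}g$ has mean at most $4NB^2$.

The minimum-energy band-limited extension of $g$ is an entire function $G$ with
$$\sum_{t\in\mathbb Z}|G(t)|^2=\mathcal E,\qquad|G(z)|\le\mathcal E^{1/2}e^{\pi\beta|\operatorname{Im}z|}.$$
Put $L=\lceil\sqrt N\rceil$. For $L<t\le N-L$ with $g_t\ne0$, Jensen's formula on the disc of radius $L$ about $t$ gives
$$\log|g_t|\le\tfrac12\log\mathcal E+2\beta L-\sum_{0<|s-t|\le L}I_s\log\frac L{|s-t|}.$$
The sum has mean $(2\rho+o(1))L$, and its squared coefficients total at most $4L$. By Hoeffding's inequality, it exceeds $(\rho+\beta)L$ for all these $t$, except on an event of probability at most $Ne^{-cL}$. Here $c>0$ depends only on $\rho-\beta$, and $N$ is large.

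Outside that event,
$$\Big|\frac1N\sum_tg_t\Big|\le\mathcal E^{1/2}\big\{e^{-(\rho-\beta)L}+\sqrt{2L}/N\big\}.$$
On that event, the left side is at most $(\mathcal E/N)^{1/2}$. Taking expectations and applying Cauchy–Schwarz proves (a).

(b) Use $\lambda=0$ in (4)–(5). Here $x_N$ is a function of $I$ alone. Put
$$f^\circ=\sqrt N\,B\,\Phi x_N/(\mathbb E\|x_N\|^2)^{1/2}.$$
By Appendix A.2, $I_t\mathbb E(f_t^\circ\mid\bar I_t)=0$, $\mathbb Ew^\top f^\circ=Br$, and $\mathbb Ef^{\circ\top}K^{-1}f^\circ=NB^2$.

Take a large $\Lambda$. Let $P_0$ follow the design, with independent Bernoulli$(\rho)$ triggers and outcomes that are independent fair draws from $\{-\Lambda,\Lambda\}$.

Let $P_1$ be the observed distribution of the following feedback-free animals. The type is $I$. Given $I$, the outcomes take values $\pm\Lambda$ independently over time, with means $a_tf^\circ_t(I)$. Then $dP_1/dP_0=\mathcal L_N$, where
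$$\mathcal L_t=\prod_{s\le t}(1+A_sY_sf_s^\circ/\Lambda^2)=1+O(1/\Lambda).$$
For large $\Lambda$, the measure $P_2=\{P_0-(1-\delta)P_1\}/\delta$ is a probability distribution with density $1+O(1/\Lambda)$ relative to $P_0$. It follows the design, because that requirement is linear in the distribution.

For every $H_t$-measurable $W$, we have $\mathbb E_0(WD_t)=0$ and $\mathbb E_0(WI_tf_t^\circ)=0$. Therefore
$$|\mathbb E_1(WD_t)|=|\mathbb E_0\{(\mathcal L_{t-1}-1)WI_tf_t^\circ\}|\le O(1/\Lambda)\,\mathbb E_0|W|.$$
It follows that $\mathbb E_2(D_t\mid H_t)=O(1/\Lambda)$.

Realize $P_2$ as one additional type, with zero blip whenever the animal is unavailable. Its curve $f$ is $O(1/\Lambda)$. Since $K$ is nonsingular, $f^\top K^{-1}f=O(\Lambda^{-2})$ for this type.

Mix the two kinds of animal in proportions $1-\delta$ and $\delta$. The mixture has observed distribution $P_0$ and satisfies the norm bound for large $\Lambda$. Its target is $\psi=(1-\delta)Br+O(1/\Lambda)$. Replacing $f^\circ$ by $-f^\circ$ gives the second population. ∎

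### A.5 Proof of Theorem 4.7

(a) By (2) and Assumption 4.3, $\psi-\mathbb E\hat\psi=\mathbb E\{(w-W)^\top\Phi\xi\}$. Cauchy–Schwarz bounds its absolute value by $Br_W$. The coverage statement follows from the central limit theorem across animals.

(b) Decompose the error as
$$\hat\psi-\psi_n=\mathbb P_n\Big\{\sum_jW_j(D_j-J_jb_j)-\sum_j(w_j-W_j)\varepsilon_j-(w-W)^\top\Phi\xi\Big\}.$$
The last term has mean absolute value at most $Br_W$.

In each of the two sums, the terms are centered, and terms at least $\Gamma$ indices apart are orthogonal. For the first sum, this follows from (2), since the earlier term is $\sigma(U,\mathcal F_j)$-measurable. For the second, it follows from the hypothesis on $\varepsilon_j$. Splitting the indices into $\Gamma$ residue classes bounds the variances by $\Gamma\sigma^2\mathbb E\|W\|^2$ and $\Gamma\sigma^2\mathbb E\|w-W\|^2$. Independence across animals gives the result.

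(c) Apply (8) with the nonrandom matrices computed from $q$. Because the true conditional eligibility probabilities are at least $q$,
$$r_W^2+\lambda N\,\mathbb E\|W\|^2\le Nx_0^\top Q_0x_0.$$
The right side is the minimum of the same criterion when those probabilities equal $q$. By Appendix A.3, the weights (11) bound it by $R(\gamma)+o(1)+O(\lambda)$ for every $0<\gamma<-\log(1-q)$. Letting $\gamma$ increase to this value proves the bound on $r_W$. The same inequality gives $\mathbb E\|W\|^2=O\{1/(N\lambda)\}\to0$. The claim for $m\ge2$ was proved in Appendix A.3. ∎
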